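# On the pruning of over-fitted Erlang mixtures: a sharp fourth-root law and polynomial-time order selection in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erlang mixtures are usually fitted by starting from many components and deleting most of them. We determine the worst-case exponent of the resulting loss. In any fixed dimension $d$, suppose that an Erlang mixture lies within $L^1$ distance $\varepsilon$ of some mixture of order $m$ with the same scale. Then at most $m$ of its own components, suitably reweighted, reproduce it within $O(m\varepsilon^{1/4}\log^d(1/\varepsilon))$. One eigendecomposition and one linear program find them, and the exponent $1/4$ cannot be increased. Neither separation of the shapes nor a lower bound on the weights is needed.

This yields an estimator of the order, shapes, weights and scale from left-truncated data. For fixed $d$, its running time is polynomial in the sample size and in a bound $M$ on the shapes. If the true mixture has order $m$, shapes at most $M$ and a bounded ratio of truncation point to scale, then $O((m/\lambda)^{8+\kappa}\log M)$ observations, for any $\kappa>0$, give at most $m$ components and error $O(\lambda)$ with high probability. With suitable tuning the estimator is strongly consistent. The method also learns normal mixtures with known common covariance in fixed dimension, in polynomial time and with no extra components.

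*Keywords:* Multivariate Erlang mixture; Order selection; Left truncation; Proper learning; Consistency

## 1. Introduction

We study the $d$-variate Erlang mixture of Lee and Lin (2010, 2012), whose density is

$$h(x;\alpha,\theta)=\sum_{\gamma}\alpha_\gamma\, g(x;\gamma,\theta),\qquad x\in(0,\infty)^d. \tag{1.1}$$

Here $\alpha$ is a finitely supported probability vector on the shapes $\gamma\in\{1,2,\dots\}^d$, the scale $\theta>0$ is shared by all components, and

$$g(x;\gamma,\theta)=\prod_{i=1}^d\frac{x_i^{\gamma_i-1}e^{-x_i/\theta}}{\theta^{\gamma_i}(\gamma_i-1)!}. \tag{1.2}$$

The order is the number of positive weights. The model is used for insurance losses, which are often observed only above a deductible. See Verbelen et al. (2015, 2016).

Since the shapes are integers, the usual approach is to fit a large set of shapes and then discard most of them. Yin and Lin (2016) do so with the iSCAD penalty, which thresholds the weights. Yin et al. (2018) prove that the resulting univariate estimators of the order, weights and scale are consistent.

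Two questions remain. The first is computational: among $M^d$ candidate shapes there are $\binom{M^d}{m}$ subsets of size $m$, and consistency of a maximizer does not tell us how to find a good one. The second concerns finite samples, in which neighboring shapes cannot be told apart and a small weight need not indicate a redundant component. For example, put weight $1/4$ on each of the shapes $N,N+1$ and weight $1/6$ on each of $2N,2N+1,2N+2$. This mixture is within $O(N^{-1/2})$ of one of order two. Yet every threshold that reduces its order deletes the whole second mode.

Existing work does not settle these questions. The merging procedures of Guha et al. (2021) and Manole and Khalili (2021) are consistent for a fixed true mixture. Gassiat and Naulet (2026) estimate the order of a normal mixture uniformly, given lower bounds on the separation and the weights. Without separation, the algorithms that return at most $m$ normal components take time exponential in $m$ (Acharya et al., 2014; Li and Schmidt, 2017) or polynomial with a degree depending on $m$ (He and Cheng, 2026). Faster algorithms return more components: $O(m/\varepsilon^3)$ in Bhaskara et al. (2015), and $m$ times a polylogarithmic factor in Liu et al. (2022), who treat univariate mixtures with unequal variances. The density estimator of Do and Dao (2026) likewise need not be a mixture of order $m$.

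In this paper, we show that in fixed dimension an over-fitted mixture can be pruned efficiently to the order of any nearby mixture with the same scale (Theorem 3.1). Up to a factor $m$ and logarithms, the price is a fourth root of the error, and no pruning rule has a better exponent (Theorem 3.2). We then construct an estimator for truncated data with unknown scale, whose cost is polynomial in the sample size and in $M^d$. Its guarantee is uniform over mixtures with shapes at most $M$ and bounded truncation-to-scale ratio (Theorem 3.3), and it is strongly consistent (Theorem 3.4). Theorem 3.5 treats normal mixtures with known common covariance. We know of no earlier algorithm for either multivariate model that returns at most $m$ components, without separation, in time polynomial in $m$.

Several tools are borrowed. Reducing a measure while preserving the integrals of leading eigenfunctions is the kernel quadrature method of Hayakawa et al. (2022). Reading the order as a rank appears in Lindsay (1989), Kwon and Mbakop (2021), and Gassiat and Naulet (2026). Interpolation between tangent discs was used for population recovery by Polyanskiy et al. (2017), and trigonometric moments were used for mixture approximation by Ma et al. (2025). The new step is to show that closeness of the densities alone forces the components of an Erlang mixture to lie, on average, near an $m$-dimensional subspace.

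Section 2 describes the pruning rule and the estimator. Section 3 contains the results and their proofs.

## 2. The pruning rule and the estimator

The substitution $y_i=(x_i/\theta)^{1/2}$ preserves $L^1$ distances and turns (1.2) into

$$q_\gamma(y)=\prod_{i=1}^d\frac{2y_i^{2\gamma_i-1}e^{-y_i^2}}{(\gamma_i-1)!}.$$

For a finitely supported real vector $\nu$, write $q_\nu=\sum_\gamma\nu_\gamma q_\gamma$. The inner products in $L^2((0,\infty)^d)$ are explicit:

$$\langle q_\gamma,q_{\gamma'}\rangle=\prod_{i=1}^d\frac{2^{3/2-\gamma_i-\gamma_i'}\,\Gamma(\gamma_i+\gamma_i'-1/2)}{(\gamma_i-1)!\,(\gamma_i'-1)!}.$$

Let $\alpha$ have support $S$. Pruning to order $k$ leaves $\alpha$ unchanged if $|S|\le k$. Otherwise, first find a $k$-dimensional subspace $V$ that minimizes

$$T=\sum_{\gamma\in S}\alpha_\gamma r_\gamma^2,\qquad r_\gamma=\|q_\gamma-\Pi_Vq_\gamma\|_2, \tag{2.1}$$

where $\Pi_V$ is the orthogonal projection onto $V$. This is a principal component problem, solved by diagonalizing the matrix with entries $(\alpha_\gamma\alpha_{\gamma'})^{1/2}\langle q_\gamma,q_{\gamma'}\rangle$. Next, take an optimal basic solution $\beta$ of the linear program

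$$\text{minimize }\sum_{\gamma\in S}\beta_\gamma r_\gamma\quad\text{subject to}\quad\beta\in[0,\infty)^S,\quad\Pi_Vq_\beta=\Pi_Vq_\alpha. \tag{2.2}$$

The program is feasible, is bounded below and has $k$ equality constraints. Hence $\beta$ exists and has at most $k$ positive entries. The pruned weights are $\alpha^{[k]}=\beta/\|\beta\|_1$. If $\beta=0$, keep any one component instead.

Suppose now that a loss is recorded only if $x>l$ coordinatewise, where $l\in[0,\infty)^d$ is known. With $\overline G(l;\gamma,\theta)=\int_{x>l}g(x;\gamma,\theta)\,dx$, the observed density is

$$h_l(x;\pi,\theta)=\sum_\gamma\pi_\gamma\frac{g(x;\gamma,\theta)}{\overline G(l;\gamma,\theta)},\quad x>l,\qquad\text{where }\pi_\gamma\propto\alpha_\gamma\overline G(l;\gamma,\theta). \tag{2.3}$$

For $d=1$, the binomial theorem gives

$$g(l+v;k,1)=\sum_{j=1}^k\frac{e^{-l}l^{k-j}}{(k-j)!}\,g(v;j,1) \tag{2.4}$$

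for every real $v$, with $g$ defined by formula (1.2). Applying this in each coordinate shows that under (2.3) the excess $X-l$ is an Erlang mixture with the same scale and no larger shapes.

The estimator takes a sample $X_1,\dots,X_{2n}$ with $n\ge2$, a shape bound $M\ge2$ and a tolerance $\lambda\in(0,1]$. Steps 1–3 use only $X_1,\dots,X_n$.

1. *Scales.* Let $W$ be a sample median of the first coordinate of $X-l$. Let $\Theta$ consist of the integer powers of $1+1/(nM)$ that lie in $[W/(4M),5W]$.

2. *Over-fitting.* For $\theta\in\Theta$, consider the frequencies $\omega\in\mathbb R^d$ whose coordinates have the form $\theta^{-1}\tan\{\pi j/(8M+1)\}$, $0\le j\le 8M$. At these frequencies, compare the characteristic function of $X-l$ under (2.3) with its empirical version. Choose weights $\tilde\pi$ on $\{1,\dots,M\}^d$ to minimize the largest absolute real or imaginary part of the difference. This is a linear program.

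3. *Pruning.* Convert $\tilde\pi$ into untruncated weights by (2.3), prune to each order $k\le M^d$, and truncate again. Call the resulting densities, over all $\theta$ and $k$, the candidates.

4. *Selection.* Simulate $n$ draws from each candidate $p$, and let $p_n$ be their empirical law. Let $f_n$ be the empirical law of $X_{n+1},\dots,X_{2n}$. Put $Y(p)=\max_A|p_n(A)-f_n(A)|$, where $A$ ranges over the sets $\{p'>p''\}$ formed from pairs of candidates. Return a candidate $\hat h$ of least order among those with $Y(p)\le\lambda$, or any candidate if there is none.

Step 4 uses the minimum distance method of Yatracos (1985).

We count arithmetic operations, evaluations of elementary functions and random draws. The proofs use $V$ and $r_\gamma$ only through upper bounds on the residuals. Thus the eigenvectors and the data of the linear programs may be rounded, with the $r_\gamma$ increased to cover the rounding, at an inverse-polynomial cost in accuracy. Since $|\Theta|=O(nM\log M)$, the total cost is polynomial in $n$ and $M^d$, whatever the order.

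## 3. Main results

We write $\lesssim$ for an inequality up to a constant depending only on $d$, unless stated otherwise. For two densities, put

$$D(f,f')=\sup_{\omega\in\mathbb R^d}\Big|\int e^{i\omega\cdot x}\{f(x)-f'(x)\}\,dx\Big|\le\|f-f'\|_1.$$

This distance is unchanged by a common translation or rescaling. For $0\le a\le1$, let

$$\Delta_a=\{z\in\mathbb C:\ 1-|z|^2\ge a|1-z|^2\}.$$

These closed discs are tangent at $1$. They decrease from the unit disc $\Delta_0$ to the disc $\Delta_1$ with diameter $[0,1]$.

**Lemma 3.1.**

(i) *If $z,z'\in\Delta_a$, then $zz'\in\Delta_{a/2}$.*

(ii) *If $D(h(\cdot;\alpha,1),h(\cdot;\alpha^0,1))\le\varepsilon$, then $P(z)=\sum_\gamma(\alpha_\gamma-\alpha^0_\gamma)z^\gamma$ satisfies $|P|\le2(\varepsilon/2)^a$ on $\Delta_a^d$. Here $z^\gamma=\prod_iz_i^{\gamma_i}$.*

(iii) *For $R\ge1$, let $\mathcal C_R$ be the circle $\xi=1-R+Re^{it}$. Then $1/\xi\in\Delta_{1-1/R}$ on $\mathcal C_R$, and for every real $x$ and integer $k\ge1$,*

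$$g(x;k,1)=\frac1{2\pi i}\oint_{\mathcal C_R}e^{x(\xi-1)}\xi^{-k}\,d\xi. \tag{3.1}$$

**Proof.** (i) Since $1-zz'=(1-z)+z(1-z')$,

$$\tfrac a2|1-zz'|^2\le a|1-z|^2+a|z|^2|1-z'|^2\le1-|z|^2+|z|^2(1-|z'|^2)=1-|zz'|^2.$$

(ii) Clearly $|P|\le2$ on $\Delta_0^d$. The characteristic function of $g(\cdot;\gamma,1)$ is $z^\gamma$ with $z_j=(1-i\omega_j)^{-1}$, and $z_j$ traces $\partial\Delta_1\setminus\{0\}$. Thus $|P|\le\varepsilon$ on $(\partial\Delta_1)^d$.

The map $z(w)=(w-1)/(w+1)$ sends the line $\operatorname{Re}w=a$ onto $\partial\Delta_a\setminus\{1\}$. For each $t\in\mathbb R^d$, apply Hadamard's three-lines theorem to the bounded function

$$w\mapsto P(z(w+it_1),\dots,z(w+it_d)),\qquad0\le\operatorname{Re}w\le1.$$

Together with continuity, this gives $|P|\le2^{1-a}\varepsilon^a$ on $(\partial\Delta_a)^d$. The maximum principle in each variable extends the bound to $\Delta_a^d$.

(iii) On $\mathcal C_R$ we have $\operatorname{Re}(\xi-1)=-R(1-\cos t)$ and $|\xi-1|^2=2R^2(1-\cos t)$. Hence $|\xi|^2-1=(1-1/R)|\xi-1|^2$, which gives the first claim. The circle encloses $0$, so (3.1) follows from the residue theorem. ∎

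Part (d) of the next lemma is the key estimate. It controls the law of two observations drawn from the same component, although the hypothesis concerns only one observation.

**Lemma 3.2.** *Suppose that $D(h(\cdot;\alpha,1),h(\cdot;\alpha^0,1))\le\varepsilon$, where $0<\varepsilon\le1$. Put $\nu=\alpha-\alpha^0$ and $L=2+\log(1/\varepsilon)$. Then, uniformly in $\gamma$, $y$ and $y'$:*

(a) $q_\gamma(y)\lesssim1$;

(b) *there is a box $B_\gamma$ of volume $|B_\gamma|\lesssim L^{d/2}$ with $\int_{B_\gamma^c}q_\gamma\lesssim\varepsilon$;*

(c) $|q_\nu(y)|\lesssim L^{d/2}\varepsilon$;

(d) *the function $F(y,y')=\sum_\gamma\nu_\gamma q_\gamma(y)q_\gamma(y')$ satisfies $|F(y,y')|\lesssim L^d\varepsilon^{1/2}e^{-|y-y'|^2/4}$.*

**Proof.** Since $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$, for $x>0$ we have

$$\frac1{2\pi}\oint_{\mathcal C_R}|e^{x(\xi-1)}|\,|d\xi|\le\frac R{2\pi}\int_{\mathbb R}e^{-2xRt^2/\pi^2}dt=\Big(\frac{\pi R}{8x}\Big)^{1/2}.$$

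Apply (3.1) at $x=y_i^2$, multiply by $2y_i$, and take the product over the coordinates. This gives

$$q_\gamma(y)=\int z^\gamma\,\mu_y(dz), \tag{3.2}$$

where $\mu_y$ is a complex measure on $\Delta_{1-1/R}^d$ that does not depend on $\gamma$ and has total variation at most $(2R)^{d/2}$. Taking $R=1$ proves (a).

Now take $R=L$, so that $(2/\varepsilon)^{1/L}\le e$. By (3.2) and Lemma 3.1(ii),

$$|q_\nu(y)|=\Big|\int P\,d\mu_y\Big|\le(2L)^{d/2}\,2(\varepsilon/2)^{1-1/L}\lesssim L^{d/2}\varepsilon,$$

which is (c). With $zz'$ denoting the coordinatewise product, parts (i) and (ii) of Lemma 3.1 give

$$|F(y,y)|=\Big|\iint P(zz')\,\mu_y(dz)\mu_y(dz')\Big|\le(2L)^d\,2(\varepsilon/2)^{(1-1/L)/2}\lesssim L^d\varepsilon^{1/2}.$$

If $v_i=(y_iy_i')^{1/2}$, then $q_\gamma(y)q_\gamma(y')=q_\gamma(v)^2e^{-|y-y'|^2}$ for every $\gamma$. Hence $F(y,y')=F(v,v)e^{-|y-y'|^2}$, and (d) follows.

Finally, let $X$ have density $g(\cdot;k,1)$. The Chernoff exponent for either tail of $X$ is $x-k-k\log(x/k)$, which is at least $(\sqrt x-\sqrt k)^2$. So $\Pr(|\sqrt X-\sqrt k|>\sqrt L)\le2e^{-L}$, and (b) holds with $B_\gamma=\{y:\max_i|y_i-\sqrt{\gamma_i}|\le\sqrt L\}$. ∎

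**Theorem 3.1.** *Let $0<\varepsilon\le1$. Suppose that $D(h(\cdot;\alpha,\theta),h(\cdot;\alpha^0,\theta))\le\varepsilon$ for some $\alpha^0$ of order at most $m$. Then*

$$\|h(\cdot;\alpha^{[m]},\theta)-h(\cdot;\alpha,\theta)\|_1+\|h(\cdot;\alpha^{[m]},\theta)-h(\cdot;\alpha^0,\theta)\|_1\le C_d\,m\,\varepsilon^{1/4}\{2+\log(1/\varepsilon)\}^d,$$

*where $C_d$ depends only on $d$.*

The bound does not involve the order of $\alpha$, the sizes or spacing of the shapes, or the smallest weight.

**Proof.** We use the notation of Lemma 3.2. The left side is at most $4$, so we may assume that $\varepsilon$ is below a small constant depending on $d$.

Let $S^0$ be the support of $\alpha^0$ and let $B=\bigcup_{\gamma\in S^0}B_\gamma$. Then $|B|\lesssim mL^{d/2}$. Parts (b) and (c) give

$$\|q_\nu\|_1=2\int(q_{\alpha^0}-q_\alpha)^+\lesssim mL^d\varepsilon,\qquad\text{and hence}\qquad\int_{B^c}q_\alpha\lesssim mL^d\varepsilon. \tag{3.3}$$

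This settles the case in which $\alpha$ has order at most $m$.

Otherwise we bound $T$ in (2.1) by means of a trial subspace. Let $e_1,\dots,e_s$, with $s\le m$, be an orthonormal basis of the span of $\{1_Bq_\gamma:\gamma\in S^0\}$. The squared distance from any $q_\gamma$ to this span is

$$\int_{B^c}q_\gamma^2+b_\gamma,\qquad b_\gamma=\int_Bq_\gamma^2-\sum_{j=1}^s\langle q_\gamma,e_j\rangle^2.$$

Since $b_\gamma=0$ for $\gamma\in S^0$,

$$\sum_\gamma\alpha_\gamma b_\gamma=\sum_\gamma\nu_\gamma b_\gamma=\int_BF(y,y)\,dy-\sum_{j=1}^s\iint F(y,y')e_j(y)e_j(y')\,dy\,dy'.$$

By (d), the first integral is $\lesssim mL^{3d/2}\varepsilon^{1/2}$. By (d) and Young's convolution inequality, each double integral is $\lesssim L^d\varepsilon^{1/2}$ in absolute value. Also, (a) and (3.3) give $\sum_\gamma\alpha_\gamma\int_{B^c}q_\gamma^2\lesssim mL^d\varepsilon$. As $V$ is optimal,

$$T\lesssim mL^{3d/2}\varepsilon^{1/2}.$$

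The constraint in (2.2) gives $q_\beta-q_\alpha=\sum_\gamma(\beta_\gamma-\alpha_\gamma)(q_\gamma-\Pi_Vq_\gamma)$. Since $\alpha$ is feasible in (2.2),

$$\|q_\beta-q_\alpha\|_2\le\sum_\gamma(\beta_\gamma+\alpha_\gamma)r_\gamma\le2\sum_\gamma\alpha_\gamma r_\gamma\le2\sqrt T.$$

Let $B'$ be the union of $B$ and the boxes $B_\gamma$ with $\beta_\gamma>0$, so that $|B'|\lesssim mL^{d/2}$. Use the Cauchy–Schwarz inequality on $B'$, and (b) and (3.3) on its complement. We obtain

$$E:=\|q_\beta-q_\alpha\|_1\lesssim mL^d\varepsilon^{1/4}+\varepsilon\|\beta\|_1.$$

Now $|\,\|\beta\|_1-1|\le E$ and $\varepsilon$ is small, so $E\lesssim mL^d\varepsilon^{1/4}$. If $\beta=0$, then $E=1$ and the claim is trivial. Otherwise, normalizing $\beta$ moves $q_\beta$ by at most $E$ in $L^1$. Together with (3.3), this completes the proof. ∎

We next show that no rule for choosing and reweighting components has a better exponent. This remains so even if the bound is allowed an arbitrary polynomial factor in $m$.

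**Theorem 3.2.** *There are sequences $\varepsilon_u\to0$ and $m_u=O(\log^{3/2}(1/\varepsilon_u))$ with the following property. For each $u$ there is a univariate mixture $h(\cdot;\alpha,1)$ of order $m_u+1$ that lies within $L^1$ distance $\varepsilon_u$ of a mixture of scale $1$ and order at most $m_u$, and*

$$\|h(\cdot;\beta,1)-h(\cdot;\alpha,1)\|_1\ge\varepsilon_u^{1/4+o(1)}$$

*for every probability vector $\beta$ supported on a proper subset of the support of $\alpha$.*

Taking products with a fixed Erlang density gives the same conclusion for every $d$.

**Proof.** We first construct the example with normal components. Let $\phi$ be the standard normal density, let $u$ be a large integer, and put $m=u^3$. Let $G$ be uniform on the $m+1$ points $j/u$, $0\le j\le m$. Regard $I=[-7u,u^2+7u)$ as a circle of length $\ell=u^2+14u$.

We use Carathéodory's theorem on trigonometric moments (Grenander and Szegő, 1958, Chapter 4): every probability measure on a circle shares its Fourier coefficients of orders $|j|\le m-1$ with a probability measure having at most $m$ atoms. Let $G^0$ be such a measure for $G$, viewed on $I$. By their Fourier series, the $\ell$-periodizations of $G*\phi$ and $G^0*\phi$ differ uniformly by at most

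$$\frac2\ell\sum_{|j|\ge m}e^{-2\pi^2j^2/\ell^2}=\exp\{-(2\pi^2+o(1))u^2\}. \tag{3.4}$$

For $t\ge0$ we have $\int_t^\infty\phi\le2\phi(t)$. So the mass that either mixture puts outside $I$ is at most twice its periodized density at the endpoint of $I$. For $G$, that density is $O(e^{-49u^2/2})$, and $49/2>2\pi^2$. For $G^0$, it is larger by at most (3.4). The $L^1$ distance on the line is at most the $L^1$ distance on the circle plus twice the two outside masses. Therefore

$$\|G*\phi-G^0*\phi\|_1\le\varepsilon_u/2\quad\text{for some}\quad\varepsilon_u=\exp\{-(2\pi^2+o(1))u^2\}.$$

Now let $G'$ be a probability measure on a proper subset of the points $j/u$, and let $\nu_j$ be the mass of $G'-G$ at $j/u$. One of the $\nu_j$ equals $-1/(m+1)$. By Parseval's identity, some $\omega$ with $|\omega|\le\pi u$ satisfies $|\sum_j\nu_je^{i\omega j/u}|\ge1/(m+1)$. Evaluating characteristic functions at this $\omega$ gives

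$$\|G'*\phi-G*\phi\|_1\ge\frac{e^{-\pi^2u^2/2}}{m+1}=\varepsilon_u^{1/4+o(1)}.$$

To pass to Erlang mixtures, let $X$ have scale $1$ and shape $\lfloor N+s\sqrt N\rfloor$. By Stirling's formula and Scheffé's lemma, the density of $(X-N)/\sqrt N$ tends to $\phi(\cdot-s)$ in $L^1$ as $N\to\infty$. For fixed $u$, only finitely many locations $s$ occur in $G$ and $G^0$. The convergence of the mixtures is therefore uniform in the weights. For large $N$, distinct locations give distinct shapes, and both bounds hold up to a factor of two. ∎

To apply Theorem 3.1 to truncated data, we must recover the mixture below the truncation point. Write $|l|=l_1+\dots+l_d$.

**Lemma 3.3.** *Suppose that $D(h_l(\cdot;\pi,\theta),h_l(\cdot;\pi^0,\theta))\le\eta$, and let $\alpha,\alpha^0$ be the corresponding untruncated weights. Then for every $R\ge1$,*

$$D(h(\cdot;\alpha,\theta),h(\cdot;\alpha^0,\theta))\le4e^{2R|l|/\theta}\eta^{1-1/R}.$$

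**Proof.** Rescale so that $\theta=1$. For $d=1$, put $Q_k(z)=\sum_{j=1}^ke^{-l}l^{k-j}z^j/(k-j)!$ and $z_0=(1-i\omega)^{-1}$. Split the integral defining the characteristic function at $l$. By (2.4) and (3.1),

$$z_0^k=e^{i\omega l}Q_k(z_0)+\int_0^l\frac{e^{i\omega x}}{2\pi i}\oint_{\mathcal C_R}e^{(x-l)(\xi-1)}Q_k(1/\xi)\,d\xi\,dx.$$

Thus $z_0^k$ is the integral of $Q_k$ against a complex measure on $\Delta_{1-1/R}$ that does not depend on $k$. Its total variation is at most $1+R\int_0^le^{2Rv}dv\le e^{2Rl}$. For general $d$, let $Q_\gamma$ be the product of these polynomials over the coordinates. Then $z_0^\gamma$ is the integral of $Q_\gamma$ against a product measure of total variation at most $e^{2R|l|}$.

Set $a_\gamma=\pi_\gamma/\overline G(l;\gamma,1)$, and define $a^0$ likewise. By (2.4), $\sum_\gamma a_\gamma Q_\gamma$ is the generating function of the weights of the excess $X-l$. Lemma 3.1(ii) therefore bounds $|\sum_\gamma(a_\gamma-a^0_\gamma)Q_\gamma|$ by $2\eta^{1-1/R}$ on $\Delta_{1-1/R}^d$. With $A(\omega)=\sum_\gamma a_\gamma z_0^\gamma$ and $A^0$ defined likewise, it follows that

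$$\sup_\omega|A(\omega)-A^0(\omega)|\le2e^{2R|l|}\eta^{1-1/R}.$$

The untruncated characteristic functions are $A/A(0)$ and $A^0/A^0(0)$. Since $A(0)\ge1$ and $|A^0|\le A^0(0)$, they differ by at most twice this bound. ∎

**Theorem 3.3.** *Fix $d$, $c\in(0,1/4)$ and $b\ge0$. There is a constant $C=C(d,c,b)$ for which the following holds. Let $X_1,\dots,X_{2n}$ be independent with density $f$ on $\{x>l\}$. Suppose that $\|f-h_l(\cdot;\pi^0,\theta_0)\|_1\le\varepsilon_0$ for a mixture of order at most $m$, with shapes in $\{1,\dots,M\}^d$ and $|l|/\theta_0\le b$. Let $0<\delta<1$. If*

$$C\,m\Big(\varepsilon_0+\sqrt{\frac{\log(nM/\delta)}n}\Big)^c\le\lambda\le1, \tag{3.5}$$

*then, with probability at least $1-\delta$, the estimator $\hat h$ has order at most $m$ and $\|\hat h-f\|_1\le5\lambda$.*

The estimator is not given $m$. When $\varepsilon_0=0$, a sample size of order $(m/\lambda)^{8+\kappa}\log(M/\delta)$ suffices for any $\kappa>0$.

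**Proof.** In this proof, implicit constants may also depend on $c$ and $b$. Let $\eta$ be the quantity in parentheses in (3.5). Taking $C$ large makes $\eta$ as small as required. We may assume that $m\le M^d$. Let $\theta_*$ be the smallest integer power of $1+1/(nM)$ that is at least $\theta_0$. It is not random.

We first check that $\theta_*\in\Theta$. Under $h_l(\cdot;\pi^0,\theta_0)$, the first coordinate $U$ of $X-l$ is an Erlang mixture with shapes at most $M$. Its density is at most $1/\theta_0$, and its mean is at most $M\theta_0$. Hence the events $\{U\le\theta_0/4\}$ and $\{U\ge4M\theta_0\}$ each have probability at most $1/4+\varepsilon_0$ under $f$. By Hoeffding's inequality, with probability at least $1-\delta/3$ both have empirical frequency below $1/2$. Then $\theta_0/4\le W\le4M\theta_0$, so $\theta_*\in\Theta$.

A univariate truncated Erlang density is an exponential family in $1/\theta$. For $\theta\le\theta_*$, its derivative in that parameter has $L^1$ norm $\mathbb E|U-\mathbb EU|\le2M\theta_*$, where $U$ is its excess. Consequently,

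$$\|h_l(\cdot;\pi^0,\theta_*)-f\|_1\le\varepsilon_0+2dM\theta_*(\theta_0^{-1}-\theta_*^{-1})\le\varepsilon_0+2d/n.$$

Consider Step 2 at $\theta_*$. With probability at least $1-\delta/3$, the empirical characteristic function is within $O(\eta)$ of the true one at all $(8M+1)^d$ frequencies. The objective is then $\lesssim\eta$ at $\pi^0$, and hence also at $\tilde\pi$.

With $\theta_*\omega_j=\tan(t_j/2)$, we have $(1-i\theta_*\omega_j)^{-1}=(1+e^{it_j})/2$. The difference between the excess characteristic functions under $\tilde\pi$ and $\pi^0$ is thus a trigonometric polynomial of degree at most $M$ in each $t_j$. The grid has spacing $2\pi/(8M+1)$ in each $t_j$. By Bernstein's inequality, applied in each coordinate, the supremum of this polynomial is at most $2^d$ times its maximum on the grid. Therefore

$$D(h_l(\cdot;\tilde\pi,\theta_*),h_l(\cdot;\pi^0,\theta_*))\lesssim\eta.$$

Apply Lemma 3.3 with a fixed $R$ such that $(1-1/R)/4>c$, and then apply Theorem 3.1. The mixture pruned to order $m$ is within $O(m\eta^c)$ in $L^1$ of the untruncated mixture corresponding to $(\pi^0,\theta_*)$. The event $\{x>l\}$ has probability at least $e^{-b}$ under either mixture, so truncation multiplies this distance by at most $2e^b$. We have found a candidate $p^*$ of order at most $m$ with $\|p^*-f\|_1\lesssim m\eta^c$.

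Finally, condition on the first half of the sample. There are $O(nM^{d+1}\log M)$ candidates. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/3$ every frequency used in Step 4 is within some $\rho\lesssim\eta$ of the probability it estimates. For large $C$, (3.5) gives $\|p^*-f\|_1\le\lambda/2$ and $\rho\le\lambda/8$. Hence $Y(p^*)\le\lambda$, so $\hat h$ has order at most $m$ and $Y(\hat h)\le\lambda$. With $A=\{\hat h>p^*\}$,

$$\|\hat h-p^*\|_1=2\int_A(\hat h-p^*)\le2\{Y(\hat h)+Y(p^*)+2\rho\}\le9\lambda/2.$$

The triangle inequality completes the proof. ∎

**Theorem 3.4.** *Let the observations be independent with the fixed density $f=h_l(\cdot;\pi^0,\theta_0)$ of order $m_0$. Compute the estimator with $M=M_n$ and $\lambda=\lambda_n$, where $M_n\to\infty$, $M_n\le n$, $\lambda_n\to0$ and $\lambda_n\ge n^{-1/9}$. Then, almost surely, the estimated order and set of shapes equal the true ones for all large $n$, and the estimated weights and scale converge to their true values.*

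In particular, a maximum likelihood refit on the selected shapes eventually coincides with the one computed with the true shapes known.

**Proof.** Apply Theorem 3.3 with $\varepsilon_0=0$, $\delta=n^{-2}$ and $2/9<c<1/4$. By the Borel–Cantelli lemma, almost surely $\hat h$ eventually has order at most $m_0$, and $\|\hat h-f\|_1\to0$.

Fix such an outcome and any subsequence. Pass to a further subsequence along which the order is constant, the truncated weights converge, $\hat\theta\to\theta\in[0,\infty]$, and each coordinate of each shape is either constant or tends to infinity. Since $\hat h\le\hat\theta^{-d}$, we have $\theta<\infty$.

Suppose that $\theta=0$. We may also assume that $k\hat\theta$ has a limit $\mu\in[0,\infty]$ for each shape coordinate $k$. The corresponding truncated density is proportional to $\exp[\{(k-1)\hat\theta\log x-x\}/\hat\theta]$ on $(l_i,\infty)$. It concentrates at $\max(l_i,\mu)$ if $\mu<\infty$, and escapes to infinity otherwise. The vague limit of $\hat h$ is then supported on finitely many points, which contradicts $\hat h\to f$.

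Thus $0<\theta<\infty$. Components with unbounded shapes escape to infinity, so their weights tend to zero by tightness. The remaining components represent $f$ as a truncated mixture with scale $\theta$. Such a density is a nonzero polynomial times $\exp(-\sum_ix_i/\theta)$, and this representation is unique. Hence $\theta=\theta_0$, and the limiting weights are $\pi^0$.

There are at most $m_0$ components, and all $m_0$ true shapes occur among them. The estimated and true sets of shapes therefore agree along the subsequence. Since the original subsequence was arbitrary, the claims hold for the full sequence. Convergence of the untruncated weights follows from (2.3). ∎

The proof of Theorem 3.1 used the Erlang form only through Lemma 3.2. This allows us to treat normal components as well. A known common covariance matrix may be taken to be the identity.

**Theorem 3.5.** *Theorem 3.1 holds for finite mixtures of the normal laws $N(s,I_d)$, $s\in\mathbb R^d$, when the pruning rule is applied to their densities $q_s$.*

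*Consequently, for fixed $d$ there is an algorithm with the following property. Given $m$, $\lambda\in(0,1]$ and independent draws from any such mixture $f$ of order at most $m$, it returns a mixture of order at most $m$ that is within $\lambda$ of $f$ in $L^1$ with probability at least $0.9$. Its sample size and operation count are polynomial in $m/\lambda$, with no condition on the means or weights.*

**Proof.** Parts (a) and (b) of Lemma 3.2 are immediate. The Fourier transform $\hat\nu$ of the difference of the mixing measures satisfies, for $0\le a\le1$,

$$|\hat\nu(\omega)|\le\min\{2,\varepsilon e^{|\omega|^2/2}\}\le2(\varepsilon/2)^ae^{a|\omega|^2/2}.$$

Fourier inversion with $a=1-1/L$ gives (c). Since $q_s^2$ is a constant multiple of the density of $N(s,I_d/2)$, inversion with $a=(1-1/L)/2$ gives

$$|F(y,y)|\lesssim\varepsilon^{1/2}\int e^{-|\omega|^2/(4L)}d\omega\lesssim L^{d/2}\varepsilon^{1/2}.$$

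The identity $q_s(y)q_s(y')=q_s((y+y')/2)^2e^{-|y-y'|^2/4}$ then gives (d). This proves the first claim.

For the algorithm, take $2n$ draws. Let $S$ consist of the points of $n^{-1}\mathbb Z^d$ within distance $3\sqrt d$ of one of the first $n$ draws. Then $|S|\lesssim n^{d+1}$. Except with probability $me^{-3\sqrt n/4}$, every component of weight at least $n^{-1/2}$ has one of these draws within $2\sqrt d$ of its mean. Rounding those means and discarding the other components gives a mixture $f'$ on $S$ with

$$\|f'-f\|_2^2\lesssim\|f'-f\|_1\lesssim mn^{-1/2}.$$

Minimize the convex quadratic $\|q_\alpha\|_2^2-2n^{-1}\sum_{j>n}q_\alpha(X_j)$ over probability vectors $\alpha$ on $S$. By comparison with $f'$ and Hoeffding's inequality, with conditional probability at least $0.95$,

$$\|q_\alpha-f\|_2^2\le\|f'-f\|_2^2+4\max_{s\in S}\Big|\frac1n\sum_{j>n}q_s(X_j)-\int q_sf\Big|\lesssim m\sqrt{\frac{\log n}n}.$$

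The density $f$ has mass $O(1/n)$ outside a set of volume $O(m\log^{d/2}n)$. The Cauchy–Schwarz inequality on that set gives $\|q_\alpha-f\|_1=2\int(f-q_\alpha)^+\lesssim mn^{-1/5}$. Prune $\alpha$ to order $m$. By the first claim, the error is at most $\lambda$ once $n$ is a sufficiently large polynomial in $m/\lambda$. ∎

**Remark.** Theorem 3.2 is a lower bound for pruning, not for all estimators. Theorem 3.3 gives a uniform rate close to $n^{-1/8}$, and we do not claim that this is statistically optimal. We leave open whether a polynomial-time estimator with at most $m$ integer shapes can attain a uniform rate near $n^{-1/2}$. The running times above are exponential in $d$.
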